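# ADDITIVE INTERACTIVE REGRESSION MODELS: A SHORT PROOF OF THE DIMENSION-FREE RATE

Claude

*Autonomous unpublished manuscript*

This paper gives a self-contained proof of the result of Andrews and Whang that series estimators of additive interactive regression (AIR) models converge at a rate that does not involve the number of regressors. The proof covers their finite sample bound, fixed truncation, and all three of their data-dependent truncation rules.

The results for fixed truncation are read off from one projection inequality. The results for data-dependent truncation, which originally rest on three external theorems, follow from one symmetrization. No moment inequality for quadratic forms is needed, and error moments of any order above two suffice, whatever the number of components.

## 1. INTRODUCTION

This paper concerns the mean average squared error (MASE) of least squares series estimators when the regression function is a sum of $D$ functions of a few variables each. Stone [8] showed that additive functions can be estimated at the univariate rate. Andrews and Whang [2], hereafter AW, obtained a counterpart for models with interactions, arbitrary fixed regressors, and heteroskedastic errors. Their result has two parts: Theorems 1 and 2 of AW treat fixed truncation, and Theorems 3–5 show that generalized $C_L$ ($GC_L$), generalized cross-validation (GCV), and cross-validation (CV) attain the same rate without knowledge of the smoothness.

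The first part already has a short proof by the standard bias–variance decomposition. We merge its two calculations into one, and claim no new idea there.

Nearly all of the difficulty lies in the second part, and that is where the present proof is substantially simpler. AW deduce it from three results of Andrews [1], which extend Li [6], whose argument in turn uses the inequalities of Whittle [10]. That route expands each criterion into linear and quadratic forms, bounds a high moment of each form, and sums the resulting tail probabilities over the candidate models. In later work, Hansen [4] extends the optimality of CV to integrated squared error. Baraud [3] obtains risk bounds for $C_p$-type criteria from a moment inequality for empirical processes, and Peng [7] treats Mallows-type averaging without sub-Gaussian errors.

Our proof uses a geometric feature of AIR models: *all candidate models with total risk at most $t$ lie in a single linear space of dimension $O(t)$.* Comparison with an independent copy of the errors turns an entire criterion into a sum with random signs, and the common space bounds these sums for all the candidates at once. One argument therefore handles the loss and all three criteria.

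Several ingredients are borrowed. Differencing to linearize a quadratic form is classical. Symmetrization, the maximal inequality for random signs, and dyadic peeling are standard; see van der Vaart and Wellner [9], and Kuchibhotla and Patra [5] for their use with heavy-tailed errors. The plan of comparing a criterion uniformly with the risk, and the zero-trace representation in Step 2 below, are those of Li [6] and Andrews [1]. Every such step is proved here.

Section 2 sets out the model and the projection inequality. Sections 3 and 4 derive the finite sample bound and the rates. Section 5 treats data-dependent truncation.

## 2. THE MODEL AND ITS SERIES ESTIMATORS

The observations are
$$Y_i=g(x_i)+U_i,\qquad g=\sum_{j=1}^D g_j,\qquad i=1,\dots,n. \tag{2.1}$$
The points $x_i\in\mathcal X\subset\mathbb R^d$ are nonrandom, and $g_j$ depends on $a_j$ coordinates. (The index $j$ stands for the pair $(a,b)$ of AW.) The errors are independent with mean zero and variances $\sigma_i^2$. Put
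$$\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad \underline\sigma^2=\inf_i\sigma_i^2,\qquad \bar\sigma^2=\sup_i\sigma_i^2 .$$
A function is identified with its vector of values at $x_1,\dots,x_n$, the norm is Euclidean, and limits are taken as $n\to\infty$.

Component $j$ has series functions $z_{j1},z_{j2},\dots$. Let $V_{j,m}\subset\mathbb R^n$ be the span of the first $m$ of them. For a vector $k=(k_1,\dots,k_D)$ of nonnegative integers, let $|k|=\sum_jk_j$, and let $P_k$ be the orthogonal projection onto $V_k=\sum_jV_{j,k_j}$. The series estimator is $P_kY$. Its loss and risk are
$$L_k=\|P_kY-g\|^2=\|(I-P_k)g\|^2+\|P_kU\|^2,$$
$$R_k=EL_k=\|(I-P_k)g\|^2+\operatorname{tr}P_k\Omega, \tag{2.2}$$
and $\operatorname{MASE}(k)=R_k/n$.

For any $h_j\in V_{j,k_j}$, the sum $\sum_jh_j$ lies in $V_k$. Hence
$$R_k\le\Big\|\sum_j(g_j-h_j)\Big\|^2+\bar\sigma^2\dim V_k
\le\sum_j\Big(D\|g_j-h_j\|^2+\bar\sigma^2\dim V_{j,k_j}\Big). \tag{2.3}$$
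No rank condition is involved.

## 3. COMPARISON WITH THE COMPONENT MODELS

Suppose that (2.1) is the sum of the models $Y_{ij}=g_j(x_i)+U_{ij}$, $j\le D$, where the $U_{ij}$ are independent with mean zero. Let $\operatorname{MASE}_j$ be the MASE of the least squares estimator on $V_{j,k_j}$ in the $j$th model.

**THEOREM 1.** *If all the variances $\operatorname{var}(U_{ij})$ lie in $[\tau_*,\tau^*]\subset(0,\infty)$, then*
$$\operatorname{MASE}(k)\le D\,\frac{\tau^*}{\tau_*}\sum_j\operatorname{MASE}_j .$$

**Comment.** This is Theorem 1 of AW, with the constant that their equations (3.7)–(3.9) give. For equal variances the constant is $D$, and it is attained when the components have no bias and $\dim V_k=|k|$. For unequal variances the ratio cannot be dropped (Note 1).

**Proof of Theorem 1.** In (2.3), take $h_j$ to be the projection of $g_j$ onto $V_{j,k_j}$. Then use $\bar\sigma^2\le D\tau^*$ and $\|g_j-h_j\|^2+\tau_*\dim V_{j,k_j}\le n\operatorname{MASE}_j$. ∎

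## 4. RATES FOR FIXED TRUNCATION

Let $S(g_j)$ be the highest order up to which $g_j$ has bounded derivatives, and let
$$e_j(m)=\inf_{\theta\in\mathbb R^m}\ \sup_{x\in\mathcal X}\Big|g_j(x)-\sum_{c\le m}\theta_cz_{jc}(x)\Big| .$$
The assumptions are numbered as in AW.

**Assumption A.1.** $0<\underline\sigma^2\le\bar\sigma^2<\infty$.

**Assumption A.2.** For each $j$ there is $\alpha_j\in[0,S(g_j)/a_j)$ such that $m^{\alpha_j}e_j(m)\to0$ as $m\to\infty$.

**THEOREM 2.** *Let A.1 and A.2 hold.*

*(a) If $k_j\to\infty$ and $k_j/n\to0$ for all $j$, then $\operatorname{MASE}(k)\to0$.*

*(b) If $k_j\asymp n^{r_j}$ with $0<r_j\le1$, then $\operatorname{MASE}(k)=O(n^{-r})$, where $r=\min_j\min\{1-r_j,\,2\alpha_jr_j\}$.*

*(c) The exponent is maximized by $r_j=1/(2\alpha_j+1)$, and its maximum is*
$$r^*=\min_j\frac{2\alpha_j}{2\alpha_j+1}<\min_j\frac{2S(g_j)}{2S(g_j)+a_j},$$
*where the last fraction is read as 1 if $S(g_j)=\infty$.*

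**Proof of Theorem 2.** Taking the infimum over the $h_j$ in (2.3) gives
$$\operatorname{MASE}(k)\le\sum_j\big(De_j(k_j)^2+\bar\sigma^2k_j/n\big), \tag{4.1}$$
which proves (a) and (b). For (c), the decreasing function $1-r_j$ meets the nondecreasing function $2\alpha_jr_j$ at $r_j=1/(2\alpha_j+1)$, and $\alpha_j<S(g_j)/a_j$. ∎

## 5. DATA-DEPENDENT TRUNCATION

Let $\mathcal K_n$ be a nonrandom, nonempty set of truncation vectors with $|k|\le n$. As AW do in their equation (5.4), we take $\dim V_k=|k|$ on $\mathcal K_n$; singular designs are treated in Note 2. The selected vector $\hat k$ minimizes one of the following over $\mathcal K_n$:
$$
\begin{aligned}
GC_L:&\quad \|Y-P_kY\|^2+2\operatorname{tr}P_k\Omega,\\
\mathrm{GCV}:&\quad \|Y-P_kY\|^2/(1-|k|/n)^2,\\
\mathrm{CV}:&\quad \textstyle\sum_i\,(Y-P_kY)_i^2/(1-(P_k)_{ii})^2 .
\end{aligned}
$$

**Assumption A.3′.** $\sup_iE|U_i|^s<\infty$ for some $s>2$.

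**Assumption A.4.** Either (i) $\|(I-P_k)g\|^2\to\infty$ for every fixed $k$, or (ii) $\min_{k\in\mathcal K_n}|k|\to\infty$. (See Note 3.)

**Assumption A.5.** Some sequence $k_n\in\mathcal K_n$ has $k_{nj}\asymp n^{1/(2\alpha_j+1)}$ for all $j$.

**Assumption A.6.** Some sequence $k_n\in\mathcal K_n$ has $k_{nj}/n\to0$ and $e_j(k_{nj})\to0$ for all $j$.

**Assumption A.7.** For some $\gamma<1$, $|k|/n\le\gamma$ for all $n$ and $k\in\mathcal K_n$.

**Assumption A.8.** $\sigma_i^2=\sigma^2$ for all $i$.

**Assumption A.9.** $\limsup_n\max_{k\in\mathcal K_n}\max_i(P_k)_{ii}<1$.

**Assumption A.10.** For some $\Lambda<\infty$, $(P_k)_{ii}\le\Lambda|k|/n$ for all $n$, $i$, and $k\in\mathcal K_n$.

**THEOREM 3.** *Let A.1, A.3′, and A.4 hold. For GCV assume also A.6–A.8. For CV assume also A.6, A.9, and A.10.*

*(a) Each rule is asymptotically optimal:*
$$\frac{L_{\hat k}}{\min_{k\in\mathcal K_n}L_k}\xrightarrow{p}1
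\qquad\text{and}\qquad
\frac{\operatorname{MASE}(\hat k)}{\min_{k\in\mathcal K_n}\operatorname{MASE}(k)}\xrightarrow{p}1 .$$

*(b) If A.2 and A.5 also hold, then $\operatorname{MASE}(\hat k)=O_p(n^{-r^*})$.*

**Comment 1.** This contains Theorems 3–5 of AW. As in their equation (5.2), $\operatorname{MASE}(\hat k)$ is the function $\operatorname{MASE}(\cdot)$ evaluated at the random point $\hat k$, so its order is stated in probability.

**Comment 2.** Assumption A.3′ is weaker than A.3 of AW, which requires more than four moments. The argument through Whittle's inequality uses $4\ell$ moments to bound a failure probability by a multiple of $\sum_kR_k^{-\ell}$, and the comparison series $\sum_{k\ne0}|k|^{-\ell}$ converges only for $\ell>D$. Below, the number of candidates enters only through its logarithm.

**Proof of Theorem 3.** Throughout, $k\in\mathcal K_n$, $n$ is large, and $C$ denotes constants independent of $n$, $k$, and $t$. Write $P=P_k$ and $b=(I-P)g$. By (2.2), $R_k\ge\|b\|^2+\underline\sigma^2|k|$. So, with $m=\lfloor t/\underline\sigma^2\rfloor$,
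$$R_k\le t\quad\Longrightarrow\quad \|b\|^2\le t,\quad |k|\le m,\quad V_k\subset V_{(m,\dots,m)}. \tag{5.1}$$
For fixed $t$, this is eventually impossible under A.4(ii). It is also eventually impossible under A.4(i), since it implies $\|(I-P_{(m,\dots,m)})g\|^2\le t$. Thus $\rho:=\min_kR_k\to\infty$.

Let $T$ be $I$ for $GC_L$, $(1-|k|/n)^{-1}I$ for GCV, and $\operatorname{diag}((1-P_{ii})^{-1})$ for CV. Then $\hat k$ minimizes
$$F_k=\|T(I-P)Y\|^2-\|U\|^2\qquad(\text{plus }2\operatorname{tr}P\Omega\text{ for }GC_L).$$
By A.7, or by A.9 and A.10, these diagonal matrices satisfy
$$0\le T-I\le T^2-I\le C(|k|/n)I. \tag{5.2}$$

*Step 1: Fluctuations.* Let $(f_k)$ be either of the families $(L_k)$ and $(F_k)$. We show that, for $t\ge\rho\ge2$,
$$E\max_{R_k\le t}|f_k-Ef_k|\le C\,t^{1/2+1/s}\sqrt{\log t}. \tag{5.3}$$

Let $\tilde U$ be an independent copy of $U$, and put $\Delta=U-\tilde U$ and $u=(U+\tilde U)/2$. Since $f_k$ is a quadratic polynomial in the errors,
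$$f_k(U)-f_k(\tilde U)=2\Delta'w_k,$$
where $w_k$ is half its gradient at $u$. Explicitly, $w_k=y+v$, where
$$
\begin{array}{lll}
y=Pu, & v=0 & \text{for } L_k,\\
y=b-Pu,\quad & v=(I-P)(T^2-I)\big(b+(I-P)u\big)\quad & \text{for } F_k .
\end{array}
$$
Exchanging $U_i$ with $\tilde U_i$ preserves the joint distribution, fixes $u$, and reverses the sign of $\Delta_i$. Hence, with uniform random signs $\varepsilon_i$ independent of each other and of $(U,\tilde U)$, Jensen's inequality gives
$$E\max_{R_k\le t}|f_k-Ef_k|\le2E\max_{R_k\le t}\Big|\sum_i\varepsilon_i\Delta_iw_{ki}\Big| . \tag{5.4}$$

For any $N$ fixed vectors $c_k$ of norm at most $\beta$,
$$E\max_k|\varepsilon'c_k|\le\beta\sqrt{2\log 2N}. \tag{5.5}$$
Indeed, for $\lambda>0$ we have $\exp(\lambda E\max_k|\varepsilon'c_k|)\le2\sum_k\prod_i\cosh(\lambda c_{ki})\le2Ne^{\lambda^2\beta^2/2}$; take logarithms and optimize over $\lambda$. In (5.4), $N\le(m+1)^D$ by (5.1), so $\log 2N\le C\log t$. It remains to bound the norms of the vectors $(\Delta_iw_{ki})_i$ uniformly in $k$.

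Let $Q$ be the orthogonal projection onto $V_{(m,\dots,m)}+\operatorname{span}(g)$, so that $\operatorname{tr}Q\le Dm+1\le Ct$. Put $\eta=\min(1,t/n)$ and
$$J^2=t+\|Qu\|^2+\eta\|u\|^2,\qquad H=\sum_i(Q_{ii}+\eta)|\Delta_i|^s .$$
Neither depends on $k$, and both have expectation at most $C(t+\operatorname{tr}Q+n\eta)\le Ct$.

Suppose $R_k\le t$. By (5.1), $y=Qy$ and $\|y\|\le2J$, so $|y_i|\le2\sqrt{Q_{ii}}\,J$. By (5.2) and $|k|/n\le C\eta$, we have $\|v\|\le C\eta(\sqrt t+\|u\|)\le C\sqrt\eta\,J$. Therefore
$$\|w_k\|^2\le CJ^2\qquad\text{and}\qquad w_{ki}^2\le C(Q_{ii}+\eta)J^2 .$$
Hölder's inequality now yields
$$\sum_i\Delta_i^2w_{ki}^2\le\Big(\sum_i|\Delta_i|^sw_{ki}^2\Big)^{2/s}\Big(\sum_iw_{ki}^2\Big)^{1-2/s}\le CJ^2H^{2/s}.$$
Apply (5.5) conditionally on $(U,\tilde U)$, with $\beta=CJH^{1/s}$. Since
$$E(JH^{1/s})\le(EJ^2)^{1/2}(EH)^{1/s}\le Ct^{1/2+1/s},$$
this proves (5.3).

Every $R_k$ lies in $[t/2,t]$ for some $t=2^\ell\rho$ with $\ell\ge1$. As $s>2$, it follows that
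$$E\max_k\frac{|f_k-Ef_k|}{R_k}\le C\sum_{\ell\ge1}(2^\ell\rho)^{1/s-1/2}\sqrt{\log(2^\ell\rho)}\le C\rho^{1/s-1/2}\sqrt{\log\rho}\to0. \tag{5.6}$$

*Step 2: Means.* Let $G_k=EF_k$. For $GC_L$, direct calculation gives $G_k=R_k$. For GCV and CV, we show that
$$G_k\ge(\underline\sigma^2/\bar\sigma^2)R_k
\qquad\text{and}\qquad
\big|\sqrt{G_k/R_k}-1\big|\le C\sqrt{R_k/n}. \tag{5.7}$$

Put $M=I-T(I-P)$. For CV its diagonal vanishes. For GCV its trace vanishes and $\Omega=\sigma^2I$. In both cases $\operatorname{tr}M\Omega=0$, so
$$G_k=E\|Y-MY\|^2-E\|U\|^2=E\|MY-g\|^2=\|Tb\|^2+\operatorname{tr}M\Omega M'.$$
Since $MP=P$, we have $\operatorname{tr}MM'\ge\operatorname{tr}MPM'=|k|$. Thus $G_k\ge\|b\|^2+\underline\sigma^2|k|$, which gives the first inequality. For the second, use $P-M=(T-I)(I-P)$, the triangle inequality in $L^2$, and $|k|\le\min(n,CR_k)$:
$$\big(\sqrt{G_k}-\sqrt{R_k}\big)^2\le E\|(P-M)Y\|^2\le C(|k|/n)^2(R_k+n\bar\sigma^2)\le CR_k^2/n .$$

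*Step 3: Conclusion.* Choose $k^*$ with $R_{k^*}=\rho$, and let $\xi=\max_k|F_k-G_k|/R_k$. By (5.6), $\xi\xrightarrow{p}0$. The inequality $F_{\hat k}\le F_{k^*}$ gives
$$\big(G_{\hat k}/R_{\hat k}-\xi\big)R_{\hat k}\le\big(G_{k^*}/\rho+\xi\big)\rho . \tag{5.8}$$
For $GC_L$, both ratios in (5.8) equal 1. For GCV and CV, A.6 and (4.1) give $\rho/n\to0$, so $G_{k^*}/\rho\to1$ by (5.7). The first part of (5.7), inserted in (5.8), then gives $R_{\hat k}=O_p(\rho)=o_p(n)$, and the second part gives $G_{\hat k}/R_{\hat k}\xrightarrow{p}1$.

In all three cases, (5.8) and $R_{\hat k}\ge\rho$ imply $R_{\hat k}/\rho\xrightarrow{p}1$. By (5.6), also $\max_k|L_k/R_k-1|\xrightarrow{p}0$, which transfers the conclusion to the loss. This proves (a). Under A.2 and A.5, Theorem 2 gives $\rho/n=O(n^{-r^*})$, which proves (b). ∎

## NOTES

1. Take $D=2$, $g_1=g_2=0$, and $k=(1,2)$, with three linearly independent columns and component variances $1$ and $1/2$. Then $n\operatorname{MASE}(k)=9/2$, whereas $nD\sum_j\operatorname{MASE}_j=4$. So Theorem 1 with the constant $D$ alone is false for unequal variances.

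2. Theorem 3 holds for singular designs if $|k|$ is replaced by $\dim V_k$ throughout Section 5. For each $j$, the chain $V_{j,0}\subset V_{j,1}\subset\cdots$ has at most $m+1$ distinct members of dimension at most $m$. The sum over $j$ of the largest such members replaces $V_{(m,\dots,m)}$ in Step 1, and there are again at most $(m+1)^D$ distinct $f_k$. To use A.4(i), consider the span of the first $c$ infinite sequences $(z_{j1}(x_i))_{i\ge1},\dots,(z_{jc}(x_i))_{i\ge1}$. At some $c=c_j$ it either exceeds dimension $m$ or stops growing for good. In both cases, for large $n$, $\dim V_k\le m$ implies $V_k\subset V_{(c_1,\dots,c_D)}$, and $\rho\to\infty$ follows as before.

3. AW write A.4(i) as $\sum_i(g(x_i)-g_k(x_i))^2=\infty$. We take $g_k$ to be the least squares approximation to $g$, as their inequality (5.5) requires.

4. The feasible version of $GC_L$ mentioned by AW is also covered. Under A.8, replacing $\sigma^2$ by a consistent estimator $\hat\sigma^2$ increases $\xi$ by at most $2|\hat\sigma^2-\sigma^2|/\sigma^2$, so Step 3 is unchanged.
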